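# Joint Complexity Bounds for MCMC from One-Coordinate Diffusion Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal showed that a diffusion limit for one coordinate of a Markov chain Monte Carlo (MCMC) algorithm bounds the time which that coordinate takes to converge, in Kantorovich–Rubinstein distance averaged over a stationary starting state. We ask whether the same limit bounds the time which any fixed number of coordinates take to converge jointly. For reversible chains whose coordinates are exchangeable, and asymptotically independent under the target, we prove that it does if and only if the limiting Langevin diffusion has no non-constant bounded Lipschitz eigenfunction. This condition admits Gaussian and Student-$t$ marginals, but excludes smooth marginals of the form $\exp(-(1+x^2)^{\beta/2})$ with $\beta>2$. For Gaussian marginals we find the order of the best possible bound. The rescaled time needed for accuracy $\epsilon$ is $O(\log(1/\epsilon))$ for one coordinate, but its worst case is $\exp(\Theta(\epsilon^{-2}))$ for any fixed number $k\ge2$. Without exchangeability, the implication survives for two coordinates and fails for three.

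## 1. Introduction

Much of what is known about high-dimensional MCMC comes from diffusion limits. One follows the first coordinate of a $d$-dimensional chain, speeds it up by a factor $s_d$, and shows that it converges weakly to a Langevin diffusion. This was done with $s_d$ of order $d$ for the Random-Walk Metropolis (RWM) algorithm by Roberts et al. (1997), and with $s_d$ of order $d^{1/3}$ for the Metropolis-Adjusted Langevin Algorithm (MALA) by Roberts and Rosenthal (1998). Roberts and Rosenthal (2016) turned such limits into complexity bounds, and Yang et al. (2020) extended their approach to some dependent targets. The conclusion in each case is that any *one* coordinate converges in $O(s_d)$ iterations.

A user who wants a covariance, or the probability that one parameter exceeds another, needs more than this. For particular algorithms more is known. Jourdain et al. (2015) obtained a joint limit for several coordinates of RWM, and Andrieu et al. (2024) and Andrieu and Power (2026) bounded its spectral gap. Those arguments use the form of the transition kernel, whereas the appeal of a transfer theorem is that it uses only the limit. So we ask: *does a one-coordinate diffusion limit, by itself, force several coordinates to converge jointly on the same time scale?*

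At first sight it should not. Take a standard normal target on $\mathbb R^d$. At each step, redraw the absolute values of all the coordinates, and toss one coin to decide whether to reverse all their signs. This chain is reversible, and each coordinate is an i.i.d. sequence, yet the sign of $x_1x_2$ never changes. Thus a complexity bound for each coordinate implies nothing about pairs.

We show that a diffusion limit carries more information than that. For reversible chains with exchangeable, asymptotically independent coordinates, it forces joint convergence unless the diffusion has a non-constant bounded Lipschitz eigenfunction, and this exception is exact (Theorem 1). For targets with regular tails, the exceptional diffusions are the uniformly ergodic ones (Proposition 2), which one might have expected to be the safest. In the Gaussian case we find the sharp dependence on the accuracy (Theorem 3), and we also determine what happens without exchangeability (Theorem 4). The positive results cannot be obtained by showing that the coordinates become independent diffusions, because under our assumptions they need not do so.

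Chains with prescribed coordinate dynamics are couplings, and ergodicity of coupled samplers has been discussed by Nüsken and Pavliotis (2019). We are not aware of earlier results which deduce it from the marginal dynamics as we do here. Our main argument adapts the classical proof, by a compact intertwining operator, that a product of two ergodic dynamical systems is ergodic when they share no non-trivial eigenvalue. The use of unbounded eigenfunctions to constrain a bivariate distribution goes back at least to Sarmanov and Bratoeva (1967). Other borrowed ideas are credited where they appear.

## 2. Assumptions and Main Results

Fix a positive $C^2$ probability density $h$ on $\mathbb R$. We also write $h$ for its probability measure, and $h^k$ for the $k$-fold product. Let $U$ be the Langevin diffusion
$$dU_t=dB_t+\frac{h'(U_t)}{2h(U_t)}\,dt ,$$
with generator $Lf=(hf')'/(2h)$ and semigroup $S_t$. It is non-explosive, reversible and ergodic, and $S_t$ preserves the space $C_b$ of bounded continuous functions.

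A *sampler* is a sequence of Markov chains $Z^d$, $d\ge3$, together with speed factors $s_d\to\infty$. The chain $Z^d$ lives on a standard Borel space, has kernel $P_d$, and is started from a stationary distribution $\pi_d$. Its *coordinates* are $d$ measurable real functions $x_1,\dots,x_d$ of the state. The state may also contain auxiliary variables. We consider four assumptions.

**(A1)** $P_d$ is reversible with respect to $\pi_d$.

**(A2)** For each fixed $i$, the process $t\mapsto x_i(Z^d_{\lfloor s_dt\rfloor})$ converges weakly in the Skorokhod topology to the stationary diffusion $U$.

**(A3)** For each fixed $k$, the law of $(x_1,\dots,x_k)$ under $\pi_d$ converges weakly to $h^k$.

**(A4)** The $d$ processes $\{x_i(Z^d_n)\}_{n\ge0}$ are exchangeable.

We measure convergence as Roberts and Rosenthal (2016) do. Let $\mathrm{Lip}$ be the set of functions on Euclidean $\mathbb R^k$ whose absolute value and Lipschitz constant are at most 1, and let $\|\mu\|_{KR}=\sup_{\phi\in\mathrm{Lip}}|\mu(\phi)|$. Define
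$$\mathrm{dist}_{d,k}(t)=\mathbf E_{Z^d_0\sim\pi_d}\Big\|\mathcal L_{Z^d_0}\big((x_1,\dots,x_k)(Z^d_{\lfloor s_dt\rfloor})\big)-h^k\Big\|_{KR},$$
where $\mathcal L_{Z^d_0}$ is the law conditional on the *whole* initial state.

Call $h$ *resonant* if, for some $\lambda>0$, the equation $L\xi=-\lambda\xi$ has a non-zero solution with both $\xi$ and $\xi'$ bounded. Our main result is the following.

**Theorem 1.** *(a) Suppose $h$ is not resonant. For every $k$ and $\epsilon>0$ there is $T<\infty$, depending only on $h$, $k$ and $\epsilon$, with the following property. For each sampler satisfying (A1)–(A4) there is $D<\infty$ such that*
$$\mathrm{dist}_{d,k}(t)<\epsilon,\qquad t\ge T,\quad d\ge D .$$
*For $k=1$ this holds for every $h$, and without (A4).*

*(b) Suppose $h$ is resonant. Then there is $\epsilon>0$ such that, for any speeds $s_d\to\infty$ and any times $t_d<\infty$, some sampler satisfying (A1)–(A4) has*
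$$\mathrm{dist}_{d,2}(t_d)\ge\epsilon\qquad\text{for all }d .$$
*Each of its chains is uniformly ergodic, and its coordinates are exactly i.i.d. under $\pi_d$.*

Resonance is usually easy to check. Let $H$ be the distribution function of $h$, and let $w=H(1-H)/h$.

**Proposition 2.** *If $h'/h$ is monotone near $+\infty$ and near $-\infty$, then $h$ is resonant if and only if $\int_{\mathbb R}w<\infty$. If in addition $h'/h$ is Lipschitz, then $h$ is not resonant.*

Finiteness of $\int w$ is the known criterion for uniform ergodicity of $U$ (Mao, 2002). The normal, logistic and Student-$t$ densities are not resonant, while $h\propto\exp(-(1+x^2)^{\beta/2})$ is resonant exactly when $\beta>2$.

The normal density therefore lies on the boundary, and we can say precisely how much the diffusion limit gives there. Let $\mathrm{worst}_k(t)$ be the supremum of $\limsup_d\mathrm{dist}_{d,k}(t)$ over all samplers satisfying (A1)–(A4).

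**Theorem 3.** *Let $h$ be the standard normal density. Then $\mathrm{worst}_1(t)\le2e^{-t/2}$. For each $k\ge2$ there are $c>0$ and $C_k<\infty$ such that*
$$\frac{c}{\sqrt{\log t}}\ \le\ \mathrm{worst}_k(t)\ \le\ \frac{C_k}{\sqrt{\log t}},\qquad t\ge2 .$$

Hence, for fixed $k\ge2$, the best $T$ in Theorem 1(a) is $\exp(\Theta(\epsilon^{-2}))$ as $\epsilon\to0$.

Finally, exchangeability matters only from the third coordinate onwards.

**Theorem 4.** *Consider samplers satisfying only (A1)–(A3).*

*(a) If $h$ is not resonant, the conclusion of Theorem 1(a) holds for $k=2$.*

*(b) For every $h$, the conclusion of Theorem 1(b) holds with $\mathrm{dist}_{d,3}$ in place of $\mathrm{dist}_{d,2}$.*

Reversibility cannot be dropped, even for $k=1$. Let the state consist of $d$ independent stationary paths of $U$, let the coordinates be their values at time 0, and let each step shift the paths by $1/s_d$. Then (A2)–(A4) hold, but the chain is deterministic.

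## 3. Application to MCMC

Suppose the target is $h^d$. Any Metropolis–Hastings algorithm whose proposal treats the coordinates symmetrically satisfies (A1), (A3) and (A4). A stationary diffusion limit for its first coordinate gives (A2), once the speed of the diffusion is absorbed into $s_d$.

For RWM with proposal variance $\ell^2/(d-1)$, Roberts et al. (1997) proved this limit when $h'/h$ is Lipschitz and
$$\int(h'/h)^8h<\infty,\qquad\int(h''/h)^4h<\infty. \tag{1}$$
For MALA with proposal variance $\ell^2d^{-1/3}$, Roberts and Rosenthal (1998) proved it under further smoothness and moment conditions. Theorem 1(a) thus gives:

**Corollary 5.** *Assume the hypotheses of the relevant limit theorem, and suppose that $h$ is not resonant, for instance because $h'/h$ is Lipschitz and monotone in each tail. Then any fixed number of coordinates converge jointly to within $\epsilon$, in the averaged KR distance, in $O(d)$ iterations of RWM and in $O(d^{1/3})$ iterations of MALA. For one coordinate, non-resonance is not needed.*

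Even for one coordinate this is a small improvement. For RWM, the published version of Roberts and Rosenthal (2016) raises the exponents in (1) to 12 and 6. Lemma 7 below shows that the stationary limit is enough.

For these two algorithms one could instead go back to the kernel and derive a joint limit. Theorem 1 makes this unnecessary for any algorithm. For example, it applies unchanged to the one-coordinate limits for pseudo-marginal RWM (Sherlock et al., 2015) and for the fast Langevin algorithms of Durmus et al. (2017), on i.i.d. targets with non-resonant $h$.

The samplers in our negative results are built for the purpose. They show what a diffusion limit can certify, and do not suggest that RWM or MALA behaves badly on resonant targets.

## 4. Proof of Theorems 1(a) and 4(a)

We drop the index $d$ from $Z^d$, $P_d$ and $\pi_d$, and write $n=\lfloor s_dt\rfloor$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(h^k)$ for the appropriate $k$, and $\|\cdot\|_\pi$ refers to $L^2(\pi)$. A function $\phi$ on $\mathbb R^k$ is identified with the function $\phi(x_1,\dots,x_k)$ of the state, and $f_i$ means $f(x_i)$. Assumptions (A1)–(A3) are in force throughout.

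We begin by reducing to one time and to finitely many test functions. Part (a) is the monotonicity argument of Roberts and Rosenthal (2016).

**Lemma 6.** *(a) $\mathrm{dist}_{d,k}(t)$ is non-increasing in $t$.*

*(b) For each $k$ and $\epsilon>0$ there is a finite set $\Phi\subset\mathrm{Lip}$, not depending on the sampler or on $t$, such that*
$$\limsup_d\mathrm{dist}_{d,k}(t)\le6\epsilon+\limsup_d\pi\Big(\max_{\phi\in\Phi}|P^n\phi-h^k(\phi)|\Big).$$

**Proof.** Let $\psi_n=\sup_{\phi\in\mathrm{Lip}}|P^n\phi-h^k(\phi)|$. Then $\psi_{n+1}\le P\psi_n$, and integrating against $\pi$ gives (a).

For (b), choose a cube $\Lambda$ with $h^k(\Lambda^c)<\epsilon$. By the Arzelà–Ascoli theorem, there is a finite $\Phi$ which is $\epsilon$-dense in $\mathrm{Lip}$ for the supremum norm on $\Lambda$. Every probability measure $\mu$ then satisfies
$$\|\mu-h^k\|_{KR}\le\max_{\phi\in\Phi}|\mu(\phi)-h^k(\phi)|+2\epsilon+2\mu(\Lambda^c)+2h^k(\Lambda^c).$$
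Apply this to the conditional law, average, and use (A3). ∎

Next we show that in the limit, the rest of the state is of no help in predicting a given coordinate. This is an asymptotic form of an observation of Burke and Rosenblatt (1958) about functions of reversible chains.

**Lemma 7.** *If $f\in C_b(\mathbb R)$ and $m/s_d\to u$, then $\|P^mf_i-(S_uf)_i\|_\pi\to0$.*

**Proof.** By reversibility, the square of this norm is
$$\pi(f_i\,P^{2m}f_i)-2\pi\big((S_uf)_i\,P^mf_i\big)+\pi\big((S_uf)_i^2\big).$$
Since $U$ has continuous paths, (A2) shows that this converges to $\langle f,S_{2u}f\rangle-2\|S_uf\|^2+\|S_uf\|^2=0$. ∎

Lemmas 6(b) and 7 give
$$\limsup_d\mathrm{dist}_{d,1}(t)\le\int\|\mathcal L_x(U_t)-h\|_{KR}\,h(x)\,dx. \tag{2}$$
The right side tends to 0 as $t\to\infty$. With Lemma 6(a), this proves the case $k=1$ of Theorem 1(a).

For $\phi\in C_b(\mathbb R^k)$, let
$$\nu_t(\phi)=\limsup_d\|P^n\phi\|_\pi .$$
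This is a seminorm, and $\nu_t(\phi)\le\|\phi\|$ by (A3), so it extends by continuity to $L^2(h^k)$. By Lemma 6, it suffices to show that $\nu_t(\phi)\to0$ as $t\to\infty$, uniformly over samplers, whenever $h^k(\phi)=0$.

The key step converts a slowly mixing function of two coordinates into a bounded kernel which almost commutes with the diffusion. Write $\Gamma_uf(x)=\big(\mathbf E_x[(f(U_u)-f(x))^2]\big)^{1/2}$.

**Lemma 8.** *Let $t>0$, let $\phi\in C_b(\mathbb R^2)$ with $|\phi|\le M$, and let $\sigma=\nu_t(\phi)$. There is a function $\kappa$ on $\mathbb R^2$ with*
$$|\kappa|\le M,\qquad\|\kappa\|\le\sigma,\qquad\langle\kappa,\phi\rangle=\sigma^2,$$
*such that the operator $Kg(x)=\int\kappa(x,y)g(y)h(y)\,dy$ on $L^2(h)$ has the following properties.*

*(i) For all $u>0$, the operator norm of $KS_u-S_uK$ is at most $\sigma\sqrt{u/t}$.*

*(ii) For all $u>0$ and $f,g\in C_b(\mathbb R)$,*
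$$\big|\langle f-S_uf,Kg\rangle+\langle f,K(g-S_ug)\rangle\big|\le M\,h(\Gamma_uf)\,h(\Gamma_ug)+\sigma\sqrt{u/t}\,\|f\|\,\|g\| .$$

*(iii) There is a function $\gamma$ with $0\le\gamma\le M^2$ and $h(\gamma)=\sigma^2$ such that, for $f,g\in L^2(h)$ with $f\ge0$,*
$$\langle f,Kg\rangle^2\le\langle f,S_t\gamma\rangle\,h(f)\,\|g\|^2 .$$

**Proof.** Let $G=P^n\phi$ and $F=P^nG$. Both are bounded by $M$. Pass to a subsequence along which $\|G\|_\pi\to\sigma$, and along which the measures $\psi\mapsto\pi(F\psi)$ on $\mathbb R^2$ and $f\mapsto\pi(G^2f_1)$ on $\mathbb R$ converge weakly. This is possible by (A3), and the limits have densities $\kappa$ and $\gamma$ with respect to $h^2$ and $h$, bounded by $M$ and $M^2$. Clearly $h(\gamma)=\sigma^2$. Since $\|F\|_\pi\le\|G\|_\pi$ and $\pi(F\phi)=\|G\|_\pi^2$, we also have $\|\kappa\|\le\sigma$ and $\langle\kappa,\phi\rangle=\sigma^2$.

Let $m=2\lfloor s_du/2\rfloor$. Evaluate functions at $Z_0$, or at $Z_m$ if they carry a tilde. Because $m$ is even, $0\le y^{2n}(1-y^m)\le m/(2n)$ on $[-1,1]$. The spectral theorem therefore gives
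$$\mathbf E(\tilde F-F)^2=2\pi\big(G\,P^{2n}(I-P^m)G\big)\le(m/n)\|G\|_\pi^2\ \to\ \sigma^2u/t. \tag{3}$$
For $f,g\in C_b$, Lemma 7, reversibility and (A3) give
$$\mathbf E[Ff_1\tilde g_2]\to\langle f,KS_ug\rangle,$$
$$\mathbf E[\tilde Ff_1\tilde g_2]=\mathbf E[F\tilde f_1g_2]\to\langle S_uf,Kg\rangle,$$
$$\mathbf E[f_1^2\tilde g_2^2]\to\|f\|^2\|g\|^2 .$$
Subtracting the first two lines, and using Cauchy–Schwarz with (3) and the third line, proves (i).

For (ii), expand $\mathbf E[F(\tilde f_1-f_1)(\tilde g_2-g_2)]$ into four terms. The two mixed terms were computed above, and $\mathbf E[Ff_1g_2]\to\langle f,Kg\rangle$. The remaining term equals $\mathbf E[\tilde Ff_1g_2]$, which by (3) is asymptotically within $\sigma\sqrt{u/t}\,\|f\|\|g\|$ of $\langle f,Kg\rangle$.

On the other hand, Lemma 7 applied to $f$ and $f^2$ shows that $\mathbf E[(\tilde f_1-f_1)^2\mid Z_0]-(\Gamma_uf)_1^2\to0$ in $L^2$, and similarly for $g$. By the conditional Cauchy–Schwarz inequality and (A3), the absolute value of the whole expectation is at most $M\,h(\Gamma_uf)h(\Gamma_ug)+o(1)$. This proves (ii).

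For (iii), we may assume $f,g\in C_b$. Since $F^2\le P^n(G^2)$,
$$\pi(Ff_1g_2)^2\le\pi(F^2f_1)\,\pi(f_1g_2^2)\le\pi(G^2\,P^nf_1)\,\pi(f_1g_2^2).$$
Now let $d\to\infty$ and use Lemma 7. ∎

We shall use the following identity. If $\xi$ is a bounded solution of $L\xi=-\lambda\xi$ with $\lambda>0$, then
$$h(x)\xi'(x)=2\lambda\int_x^\infty\xi h=-2\lambda\int_{-\infty}^x\xi h. \tag{4}$$
Indeed, $(h\xi')'=-2\lambda h\xi$ is integrable, so $h\xi'$ has limits at $\pm\infty$. They must vanish, because $1/h$ is not integrable at either end.

**Proposition 9.** *Suppose $h$ is not resonant. If $\phi\in L^2(h^2)$ and $h^2(\phi)=0$, then $\nu_t(\phi)\to0$ as $t\to\infty$, uniformly over samplers satisfying (A1)–(A3).*

**Proof.** By density we may assume that $\phi$ is continuous and $|\phi|\le1$. If the claim fails, there are times $t_l\to\infty$ and samplers for which $\nu_{t_l}(\phi)$ stays bounded away from 0. Let $\kappa$ be a weak limit point in $L^2(h^2)$ of the kernels from Lemma 8. Then $|\kappa|\le1$ and $\langle\kappa,\phi\rangle>0$, so $\kappa$ is not constant. Its operator $K$ commutes with every $S_u$, and satisfies (ii) without the last term.

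By ergodicity of $U$, the functions $K1$ and $K^*1$ are constant. So $K$ and $K^*$ preserve the mean-zero functions, and $K$ does not vanish on them. Since $K$ is Hilbert–Schmidt, $K^*K$ has a finite-dimensional eigenspace of mean-zero functions with a positive eigenvalue. This space is invariant under the self-adjoint semigroup $S_u$, so it contains some $g\neq0$ with $S_ug=e^{-\lambda u}g$, where $\lambda>0$.

Let $\xi=Kg$. Then $\xi\ne0$ and $S_u\xi=e^{-\lambda u}\xi$. Both $g$ and $\xi$ are bounded, since they lie in the ranges of $K^*$ and $K$. They solve the eigenvalue equation weakly, and hence classically.

It remains to bound $\xi'$. Let $f$ be smooth, with $f'$ of compact support. By Itô's formula, $\Gamma_uf/\sqrt u\to|f'|$ boundedly as $u\to0$. Also $h(\Gamma_ug)\le\|\Gamma_ug\|\le\sqrt{2\lambda u}\,\|g\|$. Property (ii) now reads
$$2(1-e^{-\lambda u})\,|\langle f,\xi\rangle|\le h(\Gamma_uf)\sqrt{2\lambda u}\,\|g\| .$$
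Dividing by $u$ and letting $u\to0$ gives $2\lambda|\langle f,\xi\rangle|\le\sqrt{2\lambda}\,\|g\|\,h(|f'|)$. Let $f$ be increasing and approach the indicator of $(x,\infty)$. By (4), $|\xi'(x)|\le\sqrt{2\lambda}\,\|g\|$. Thus $h$ is resonant, a contradiction. ∎

This proves Theorem 4(a). To pass from pairs to larger sets we use overlaps, as in spin glass theory. For the general principle that approximate pairwise independence extends to typical $k$-tuples, see Bapst and Coja-Oghlan (2016).

**Lemma 10.** *Assume (A4) as well. For $k\ge2$ and $f^1,\dots,f^k\in L^2(h)$,*
$$\nu_t(f^1\otimes\cdots\otimes f^k)^2\le\nu_t(f^1\otimes f^1)\,\nu_t(f^2\otimes f^2)\prod_{j\ge3}\|f^j\|^2 .$$

**Proof.** We may assume $f^j\in C_b$. Let $R_j=d^{-1}\sum_{i=1}^df^j_i(Z_0)f^j_i(Z_{2n})$. In the expansion of a product of the $R_j$, terms with a repeated index contribute $O(1/d)$. So reversibility and exchangeability give
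$$\|P^n(f^1\otimes\cdots\otimes f^k)\|_\pi^2=\mathbf E[R_1\cdots R_k]+O(1/d),$$
$$\|P^n(f^j\otimes f^j)\|_\pi^2=\mathbf E[R_j^2]+O(1/d).$$
By (A3) and (A4), the variance of $d^{-1}\sum_i(f^j_i)^2$ under $\pi$ tends to 0, and its mean tends to $\|f^j\|^2$. Hence the bounded variable $|R_j|$ is at most $\|f^j\|^2+o(1)$ in probability. Use this for $j\ge3$, and apply Cauchy–Schwarz to $R_1R_2$. ∎

Products $f^1\otimes\cdots\otimes f^k$ with at least one mean-zero factor span a dense subspace of the mean-zero functions in $L^2(h^k)$. By (A4), we may place such a factor first. Lemma 10 and Proposition 9 then show that $\nu_t(\phi)\to0$, uniformly over samplers, for every mean-zero $\phi$. In view of Lemma 6, this completes the proof of Theorem 1(a).

## 5. Proof of the Upper Bounds in Theorem 3

Here $h$ is standard normal and (A1)–(A4) hold. The bound for $k=1$ follows from (2), because two copies of $U$ driven by the same Brownian motion approach each other at rate $e^{-t/2}$.

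Let $He_j$ be the monic Hermite polynomials and let $\xi_j=He_j/\sqrt{j!}$. These are orthonormal, and $S_u\xi_j=e^{-ju/2}\xi_j$. We use two standard results.

- *Hypercontractivity* (Janson, 1997, Theorem 5.10). A polynomial $Q$ of total degree at most $l$ satisfies $\|Q\|_{L^4(h^k)}\le3^{l/2}\|Q\|$.
- *Jackson's theorem* (Timan, 1963, Chapter 5). A 1-Lipschitz function on $[-R,R]^k$ is uniformly within $C_kR/N$ of a polynomial of degree at most $N$ in each variable.

Since the KR distance is at most 2, we may assume that $t$ is large. Put $N=\lfloor(\log t)/100\rfloor$.

**Lemma 11.** *For all $t$ larger than an absolute constant, and for $1\le j\le N$,*
$$\nu_t(\xi_j\otimes\xi_j)\le2^{1-j}N^{-1/2}.$$

**Proof.** Let $\phi$ be $\xi_j\otimes\xi_j$ truncated to the range $[-t,t]$. Then $\|\phi-\xi_j\otimes\xi_j\|\le\|\xi_j\|_{L^4}^4/t\le9^N/t$. Apply Lemma 8 with $M=t$, noting that $\sigma\le1$. The number $a=\langle\xi_j,K\xi_j\rangle$ satisfies
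$$a\ge\sigma^2-9^N/t .$$
Every other eigenvalue of $S_1$ is at distance at least $e^{-j/2}/3$ from $e^{-j/2}$. So (i), with $u=1$, gives
$$\|K\xi_j-a\xi_j\|\le3e^{N/2}t^{-1/2}.$$

We now test this on $I=[4\sqrt N,\infty)$, for which $h(I)\ge e^{-14N}$. The zeros of $He_j$ lie in $[-2\sqrt j,2\sqrt j]$, and $j!\le N^{j-1}$. Hence on $I$,
$$\xi_j\ge(2\sqrt N)^j/\sqrt{j!}\ge2^j\sqrt N .$$
On the other hand $\|S_t\gamma-\sigma^2\|\le t^2e^{-t/2}$, so (iii) gives $\langle\mathbf 1_I,K\xi_j\rangle\le\sigma h(I)+te^{-t/4}$. Combining the last three estimates,
$$a\le\sigma2^{-j}N^{-1/2}+e^{14N}\big(te^{-t/4}+3e^{N/2}t^{-1/2}\big).$$
For large $t$ it follows that $\sigma^2\le\sigma2^{-j}N^{-1/2}+t^{-1/4}$, and so $\sigma\le2^{-j}N^{-1/2}+t^{-1/8}$. Finally, $t^{-1/8}+9^N/t\le2^{-N}N^{-1/2}$ for large $t$. ∎

Fix $k\ge2$, and let $C$ denote constants depending only on $k$. For $\mathbf j\in\{0,\dots,N\}^k$, let $\xi_{\mathbf j}=\xi_{j_1}\otimes\cdots\otimes\xi_{j_k}$, and let $j^*$ be the largest entry of $\mathbf j$. If exactly one entry is non-zero, then $\nu_t(\xi_{\mathbf j})^2=e^{-j^*t}$ by Lemma 7. If at least two are non-zero, then $\nu_t(\xi_{\mathbf j})^2\le4\cdot2^{-j^*}/N$ by Lemmas 10 and 11. Summing,
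$$\sum_{\mathbf j\ne0}\nu_t(\xi_{\mathbf j})^2\le C/N. \tag{5}$$

The conditional laws in the definition of $\mathrm{dist}_{d,k}(t)$ are random probability measures whose means converge to $h^k$, so they are tight. Along a suitable subsequence they converge in distribution to a random probability measure $\mu$ such that
$$\mathbf E\mu=h^k,\qquad\limsup_d\mathrm{dist}_{d,k}(t)=\mathbf E\|\mu-h^k\|_{KR},\qquad\mathbf E[\mu(\phi)^2]\le\nu_t(\phi)^2 .$$
The last inequality holds first for $\phi\in C_b$, and then for all $\phi\in L^2(h^k)$ by density.

Let $\Lambda=[-A\sqrt N,A\sqrt N]^k$, with $A=A(k)$ so large that $p=h^k(\Lambda^c)\le9^{-kN}/16$. Given $\phi\in\mathrm{Lip}$, Jackson's theorem provides $Q$ in the span of the $\xi_{\mathbf j}$ with $|\phi-Q|\le C/\sqrt N$ on $\Lambda$. By hypercontractivity,
$$\|Q\|\le\sup_\Lambda|Q|+p^{1/4}3^{kN/2}\|Q\|\le C+\|Q\|/2 ,$$
so $\|Q\|\le C$. Thus $|Q|\le C\,\Xi$ everywhere, where $\Xi^2=\sum_{\mathbf j}\xi_{\mathbf j}^2\ge1$. Taking the supremum over $\phi$ yields
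$$\|\mu-h^k\|_{KR}\le\frac C{\sqrt N}+C\Big(\sum_{\mathbf j\ne0}\mu(\xi_{\mathbf j})^2\Big)^{1/2}+C\,(\mu+h^k)(\Xi\,\mathbf 1_{\Lambda^c}).$$
By (5), the middle term has mean at most $C/\sqrt N$. The last term has mean at most $C\sqrt p\,(N+1)^{k/2}\le C/\sqrt N$. This proves the upper bound.

## 6. Proof of the Lower Bounds

All our examples are reversible diffusions observed at times $0,1/s_d,2/s_d,\dots$, in which every coordinate is exactly a copy of $U$. Then (A1) and (A2) hold.

To verify reversibility we use a standard fact. A non-explosive diffusion with locally Lipschitz coefficients is reversible for a density $p$ if its generator is symmetric in $L^2(p)$ on smooth functions of compact support. Indeed, the closure of the associated form is a regular Dirichlet form, whose symmetric diffusion (Fukushima et al., 2011) solves the same well-posed martingale problem.

For the exchangeable examples we attach $r$ angles to each coordinate, and drive the angles of all the coordinates by the same noise. Systems of this type are familiar as the $d$-point motions of stochastic flows of kernels (Le Jan and Raimond, 2004). Let $\mathbb T$ be a circle, let $d\theta$ be the uniform probability measure on $\mathbb T^r$, and write $\partial_j=\partial/\partial\theta_j$.

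**Lemma 12.** *Let $q>0$ and $m_j,\alpha_j,\beta_j$ ($1\le j\le r$) be $C^2$ functions on $\mathbb R\times\mathbb T^r$, with $\alpha_j$ and $\beta_j$ of compact support. Suppose that $\int q(x,\theta)\,d\theta=1$ for all $x$, that $\sum_jm_j^2\le q^2/4$, and that*
$$\partial_x(hm_j)+h\,\partial_j(q+\alpha_j)=0\qquad(1\le j\le r), \tag{6}$$
$$\partial_xq+\sum_j\partial_j(m_j+\beta_j)=0. \tag{7}$$
*Put $\delta=\iint(|\alpha|^2+|\beta|^2)\,q^{-1}h\,dx\,d\theta$. Then, for any speeds $s_d\to\infty$, there is a sampler satisfying (A1)–(A4) whose state consists of $d$ pairs $(x_i,\theta^i)$, i.i.d. under $\pi_d$ with density $hq$, and for which*
$$\mathrm{dist}_{d,2}(t)\ge\pi_d\big[G(\theta^1-\theta^2)\,\phi(x_1,x_2)\big]-\sqrt{8t\delta}\ \sup|\nabla G|. \tag{8}$$
*Here $G$ is any smooth function with $|G|\le1$, and $\phi$ is any function in $\mathrm{Lip}$ with $h^2(\phi)=0$.*

**Proof.** Let $p=hq$, $c_j=m_j/q$ and $c_0=(1-\sum_{j\ge1}c_j^2)^{1/2}$. Define the vector fields
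$$A_j=c_j\partial_x+\Big(1+\frac{\alpha_j}q\Big)\partial_j\quad(j\ge1),\qquad A_0=c_0\partial_x+\sum_j\frac{\beta_j-c_j\alpha_j}{c_0q}\,\partial_j .$$
Equation (6) says that $\operatorname{div}(pA_j)=0$ for $j\ge1$. Let $b=\operatorname{div}(pA_0)/p$. With a superscript $i$ indicating action on the $i$th pair, consider the diffusion with generator
$$\mathcal A=\frac12\sum_{j=1}^r\Big(\sum_{i=1}^dA_j^i\Big)^2+\frac12\sum_{i=1}^d\big((A_0^i)^2+b^iA_0^i\big).$$
This operator is invariant under permutations of the pairs. It is symmetric for $p^{\otimes d}$, with form $\frac12\int\Gamma(F)\,p^{\otimes d}$, where
$$\Gamma(F)=\sum_{j=1}^r\Big(\sum_iA^i_jF\Big)^2+\sum_i(A_0^iF)^2 .$$

On functions of a single pair, $\mathcal A=(2p)^{-1}\operatorname{div}(pa\nabla)$, where $a=\sum_{j=0}^rA_jA_j^{\mathsf T}$. We have $a_{xx}=1$ and $a_{x\theta_j}=(m_j+\beta_j)/q$. Hence, by (7),
$$\mathcal Af(x_i)=\frac12f''+\frac{f'}{2p}\Big(h'q+h\,\partial_xq+h\sum_j\partial_j(m_j+\beta_j)\Big)=Lf(x_i).$$
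So each $x_i$ is a copy of $U$. In particular there is no explosion, and the diffusion is reversible. Since $\int q\,d\theta=1$, the stationary law of the coordinates is $h^d$. Thus (A1)–(A4) hold.

Now regard $G(\theta^1-\theta^2)$ as a function of the state. The leading terms $\partial_j^1+\partial_j^2$ annihilate it. Using $c_0^2\ge3/4$ and $|c_j|\le1/2$, we get
$$\pi_d(\Gamma(G))\le\Big(4+2\cdot\tfrac43\cdot\tfrac54\Big)\delta\,\sup|\nabla G|^2\le8\delta\sup|\nabla G|^2 .$$
Cutting off at large $|x_i|$ shows that $G$ is in the domain of the form. The spectral theorem then gives $\mathbf E(G(Z_n)-G(Z_0))^2\le t\,\pi_d(\Gamma(G))$ for $n=\lfloor s_dt\rfloor$. Finally,
$$\mathrm{dist}_{d,2}(t)\ge\pi_d(|P^n\phi|)\ge\mathbf E[G(Z_0)\phi(Z_n)]\ge\pi_d(G\phi)-\mathbf E|G(Z_n)-G(Z_0)| ,$$
which gives (8). ∎

**Proof of Theorem 1(b).** Let $L\xi=-\lambda\xi$, with $\xi$ and $\xi'$ bounded and $\|\xi\|=1$. By (4), $h(\xi)=0$. Put $\omega=\sqrt{2\lambda}$, let $r=1$, and let $\mathbb T$ have length $2\pi/\omega$. Take $\alpha_1=\beta_1=0$ and
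$$q=1+\eta\,\xi(x)\cos\omega\theta,\qquad m_1=-\eta\,\omega^{-1}\xi'(x)\sin\omega\theta .$$
Equation (7) is immediate, and (6) is the eigenvalue equation. Since $\xi$ and $\xi'$ are bounded, the other hypotheses of Lemma 12 hold for small $\eta>0$, with $\delta=0$.

Take $G(\theta)=\cos\omega\theta$ and $\phi=c\,\xi\otimes\xi$, where $c>0$ is small enough that $\phi\in\mathrm{Lip}$. Then (8) gives $\mathrm{dist}_{d,2}(t)\ge c\eta^2/4$ for all $d$ and $t$.

To make the chains uniformly ergodic, replace each step, with probability $\rho_d=1/(d(1+s_d)(1+t_d))$, by an independent draw from $\pi_d$. This preserves (A1)–(A4), since $\rho_ds_d\to0$. It multiplies $\mathrm{dist}_{d,2}(t_d)$ by $(1-\rho_d)^{\lfloor s_dt_d\rfloor}\ge1/2$. ∎

For the normal density, the eigenfunctions are unbounded and must be cut off. Truncating the construction above would give a bound of order only $1/\log t$. To reach $1/\sqrt{\log t}$ we use about $\log t$ angles.

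**Proof of the lower bound in Theorem 3.** Both $\mathrm{worst}_k(t)\ge\mathrm{worst}_2(t)$ and monotonicity in $t$ hold, so we may take $k=2$ and $t$ large. Let $\mathbb T$ have length $2\pi$, and put
$$r=\lceil\log t\rceil,\qquad R=4\sqrt r,\qquad\eta=\frac1{8R},\qquad b_j=\eta\cos\theta_j .$$
Write $[j]=\{1,\dots,j\}$. For $S\subseteq[r]$, define
$$q_S(x,\theta)=\sum_{J\subseteq S}He_{|J|}(x)\prod_{j\in J}b_j .$$
Since $He_l'=l\,He_{l-1}$ and $He_{l+1}=(x-\partial_x)He_l$, we have
$$\partial_xq_S=\sum_{j\in S}b_j\,q_{S\setminus j},\qquad q_S=q_{S\setminus j}+b_j(x-\partial_x)q_{S\setminus j}\quad(j\in S). \tag{9}$$

We claim that for $|x|\le2R$, every $q_S$ is positive and
$$\tfrac12\le q_S/q_{S\setminus j}\le\tfrac32\quad(j\in S),\qquad\eta\,|(x-\partial_x)q_S|\le q_S/2. \tag{10}$$
This follows by induction on $|S|$, in the manner of Heilmann and Lieb (1972). The second bound for $S\setminus j$ gives the first bound for $S$. That in turn gives $\eta|(x-\partial_x)q_S|\le(\frac14+2\eta^2r)q_S$, and $\eta^2r=1/1024$. In particular, $2^{-r}\le q_S\le2^r$ for $|x|\le2R$.

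Let $\chi$ be smooth, equal to 1 on $[-R,R]$ and to 0 outside $[-2R,2R]$, with $0\le\chi\le1$ and $|\chi'|\le1$. Set
$$q=1-\chi+\chi\,q_{[r]},\qquad m_j=-\chi\,\eta\sin\theta_j\;q_{[r]\setminus j},$$
$$\alpha_j=-\chi'\,b_j\,q_{[r]\setminus j},\qquad\beta_j=-\chi'\,\eta\sin\theta_j\;(x-\partial_x)q_{[j-1]} .$$
Then $\int q\,d\theta=1$. By (10), $q\ge2^{-r}$ and $\sum_jm_j^2\le4\eta^2r\,q^2\le q^2/4$.

To check (6), note that $h^{-1}\partial_x(hf)=-(x-\partial_x)f$. So by (9),
$$h^{-1}\partial_x(hm_j)=\chi\,\eta\sin\theta_j\,(x-\partial_x)q_{[r]\setminus j}-\chi'\eta\sin\theta_j\;q_{[r]\setminus j}=-\partial_jq-\partial_j\alpha_j .$$
To check (7), note that (9) also gives
$$\sum_j\partial_jm_j=-\chi\,\partial_xq_{[r]},\qquad\sum_j\partial_j\beta_j=-\chi'\sum_j(q_{[j]}-q_{[j-1]})=-\chi'(q_{[r]}-1),$$
and these add up to $-\partial_xq$. The functions $\alpha_j$ and $\beta_j$ are bounded by $2^r$ and vanish for $|x|<R$. Hence
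$$\delta\le2r\,8^r\cdot2e^{-R^2/2}\le e^{-4r}.$$

Now let $f(x)=\max(-1,\min(1,x))$, and take
$$\phi=\tfrac12f\otimes f,\qquad G(\theta)=\tfrac12\operatorname{Im}\prod_{j=1}^r\big(1+\mathrm i\,r^{-1/2}\cos\theta_j\big).$$
Then $\phi\in\mathrm{Lip}$ and $h^2(\phi)=0$, while $|G|\le1$ and $|\nabla G|\le1$. The function $q$ is even in each $\theta_j$, and for non-empty $J$,
$$\int q\prod_{j\in J}\cos\theta_j\,d\theta=\chi\,(\eta/2)^{|J|}He_{|J|}.$$
Expanding the product which defines $G$, and then each $\cos(\theta^1_j-\theta^2_j)$, we obtain
$$\pi_d(G\phi)=\frac14\sum_{l\text{ odd}}(-1)^{(l-1)/2}\binom rl r^{-l/2}\Big(\frac\eta2\Big)^{2l}\langle\chi f,He_l\rangle^2 .$$
Let $\zeta=\sqrt r\,\eta^2/4=1/(4096\sqrt r)$. Since $\langle\chi f,He_l\rangle^2\le l!$, the $l$th term of the sum is at most $\zeta^l$ in absolute value. The first term is at least $\zeta/4$, because $\langle\chi f,He_1\rangle\ge\int_{-4}^4xf(x)h(x)\,dx>1/2$. So $\pi_d(G\phi)\ge\zeta/20$, and (8) gives
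$$\mathrm{dist}_{d,2}(t)\ge\zeta/20-3e^{-3r/2}$$
for every $d$. For large $t$ this is at least $c/\sqrt{\log t}$. ∎

**Remark 13.** In the last example, the quadratic covariation of the diffusions $x_1$ and $x_2$ grows at rate $\sum_{j\ge1}c_j^1c_j^2$. This is not identically zero and does not depend on $d$. So (A1)–(A4) do not imply that the coordinates converge to independent diffusions, even when Theorem 1(a) applies.

**Proof of Theorem 4(b).** Write $\mathcal Df=(hf)'/h$. Choose a non-zero smooth function $g$ of compact support with $h(g)=0$. Let $\psi(x)=h(x)^{-1}\int_{-\infty}^xgh$ and $v=\mathcal D(g')$. These also have compact support, and $\mathcal D\psi=g$. For $\{i,j,l\}=\{1,2,3\}$, put
$$m_{ij}=m_{ji}=\tfrac12\big(\psi_i\psi_jv_l-g'_i\psi_jg_l-\psi_ig'_jg_l\big).$$
If $\mathcal D_j$ denotes $\mathcal D$ acting on $x_j$, then direct substitution gives
$$\mathcal D_jm_{ij}+\mathcal D_lm_{il}=-g'_ig_jg_l. \tag{11}$$

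The state is a point of $\mathbb R^d$ together with a uniformly distributed sign $\tau$, which never changes. Given $\tau$, let
$$q=1+\tau\eta\,g_1g_2g_3,\qquad p=q\prod_{i=1}^dh(x_i),$$
and run the diffusion with generator $(2p)^{-1}\operatorname{div}(pa\nabla)$. Here $a_{ii}=1$, and $a_{ij}=\tau\eta\,m_{ij}/q$ for distinct $i,j\le3$, and all other entries vanish. For small $\eta>0$ we have $q>0$, and the matrix $a$ is $C^1$ and uniformly positive definite.

By (11), the drift of $x_i$ is $h'(x_i)/(2h(x_i))$, so each coordinate is a copy of $U$. Averaging over $\tau$ shows that the stationary law of the coordinates is $h^d$. Thus (A1)–(A3) hold.

Let $\phi=c\,g\otimes g\otimes g$, with $c>0$ small enough that $\phi\in\mathrm{Lip}$. Since $\tau$ is conserved,
$$\mathrm{dist}_{d,3}(t)\ge\pi_d(\tau\phi)=c\eta\|g\|^6$$
for all $d$ and $t$. Rare independent draws from $\pi_d$ make the chains uniformly ergodic, as in the proof of Theorem 1(b). ∎

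## 7. Proof of Proposition 2

Let $v=-h'/h$, so that the eigenvalue equation is $\xi''=v\xi'-2\lambda\xi$. We work near $+\infty$, the other tail being the same. Since $v$ is eventually monotone and $h$ is integrable, $v$ is eventually non-negative and $\int^\infty v=\infty$. If $v$ is bounded, then $(1-H)/h$ is bounded below. Otherwise $v\uparrow\infty$, and $(1-H)/h\le1/v\to0$.

Suppose first that $h$ is resonant, with eigenfunction $\xi$. The bounded function $E=\xi'^2+2\lambda\xi^2$ satisfies $E'=2v\xi'^2$. So $E$ increases to a positive limit, and $\int^\infty v\xi'^2<\infty$.

If $v$ were bounded, then $v'$ would be integrable. Integrating the identity
$$2\lambda v\xi^2=v'\xi\xi'+v\xi'^2+v^2\xi\xi'-(v\xi\xi')'$$
and applying Cauchy–Schwarz would give $\int^xv\xi^2\le C+C(\int^xv\xi^2)^{1/2}$, with $C$ independent of $x$. Then $\int^\infty vE<\infty$, contradicting $\int^\infty v=\infty$.

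Hence $v\uparrow\infty$, and (4) shows that $\xi'\to0$. Since $E$ has a positive limit, $\xi$ has a non-zero limit $\xi(\infty)$. Using (4) again, $\xi'\sim2\lambda\,\xi(\infty)(1-H)/h$. As $\xi$ is bounded, $\int^\infty w<\infty$.

Conversely, suppose $\int w<\infty$. By the first paragraph, $w$ is bounded. Let $\mathcal C$ be the space of continuous functions on $[-\infty,\infty]$ with mean zero under $h$. Define $\mathcal G:\mathcal C\to\mathcal C$ by
$$(\mathcal Gf)'(x)=\frac2{h(x)}\int_x^\infty fh .$$
Then $L\mathcal Gf=-f$ and $|(\mathcal Gf)'|\le4w\sup|f|$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact.

Moreover $\langle\mathcal Gf,g\rangle=\frac12\int(\mathcal Gf)'(\mathcal Gg)'h$, so $\mathcal G$ is symmetric and positive definite. For $f\ne0$, symmetry makes $\|\mathcal G^lf\|$ log-convex in $l$, so it decays at most geometrically. Therefore $\mathcal G$ has positive spectral radius on $\mathcal C$, and hence has a positive eigenvalue $1/\lambda$. The corresponding eigenfunction $\xi$ is bounded, solves $L\xi=-\lambda\xi$, and has $|\xi'|\le Cw$. So $h$ is resonant.

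Finally, if $v$ is Lipschitz, then $h(y)\ge c\,h(x)$ for $x\le y\le x+1/x$ and $x\ge1$. Thus $(1-H(x))/h(x)\ge c/x$, and $\int w=\infty$. ∎

## References

C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2024), Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Prob. **34**, 4022–4071.

C. Andrieu and S. Power (2026), A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

V. Bapst and A. Coja-Oghlan (2016), Harnessing the Bethe free energy. Random Struct. Alg. **49**, 694–741.

C.J. Burke and M. Rosenblatt (1958), A Markovian function of a Markov chain. Ann. Math. Stat. **29**, 1112–1122.

A. Durmus, G.O. Roberts, G. Vilmart, and K.C. Zygalakis (2017), Fast Langevin based algorithm for MCMC in high dimensions. Ann. Appl. Prob. **27**, 2195–2237.

M. Fukushima, Y. Oshima, and M. Takeda (2011), Dirichlet Forms and Symmetric Markov Processes, 2nd ed. De Gruyter, Berlin.

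O.J. Heilmann and E.H. Lieb (1972), Theory of monomer-dimer systems. Comm. Math. Phys. **25**, 190–232.

S. Janson (1997), Gaussian Hilbert Spaces. Cambridge University Press.

B. Jourdain, T. Lelièvre, and B. Miasojedow (2015), Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. Ann. Appl. Prob. **25**, 2263–2300.

Y. Le Jan and O. Raimond (2004), Flows, coalescence and noise. Ann. Prob. **32**, 1247–1315.

Y.-H. Mao (2002), Strong ergodicity for Markov processes by coupling methods. J. Appl. Prob. **39**, 839–852.

N. Nüsken and G.A. Pavliotis (2019), Constructing sampling schemes via coupling: Markov semigroups and optimal transport. SIAM/ASA J. Uncertain. Quantif. **7**, 324–382.

G.O. Roberts, A. Gelman, and W.R. Gilks (1997), Weak convergence and optimal scaling of random walk Metropolis algorithms. Ann. Appl. Prob. **7**, 110–120.

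G.O. Roberts and J.S. Rosenthal (1998), Optimal scaling of discrete approximations to Langevin diffusions. J. Roy. Stat. Soc. B **60**, 255–268.

G.O. Roberts and J.S. Rosenthal (2016), Complexity bounds for Markov chain Monte Carlo algorithms via diffusion limits. J. Appl. Prob. **53**, 410–420. Earlier version: arXiv:1411.0712.

O.V. Sarmanov and Z.N. Bratoeva (1967), Probabilistic properties of bilinear expansions of Hermite polynomials. Theory Prob. Appl. **12**, 470–481.

C. Sherlock, A.H. Thiery, G.O. Roberts, and J.S. Rosenthal (2015), On the efficiency of pseudo-marginal random walk Metropolis algorithms. Ann. Stat. **43**, 238–275.

A.F. Timan (1963), Theory of Approximation of Functions of a Real Variable. Pergamon Press, Oxford.

J. Yang, G.O. Roberts, and J.S. Rosenthal (2020), Optimal scaling of random-walk Metropolis algorithms on general target distributions. Stoch. Proc. Appl. **130**, 6094–6132.
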